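# A semicircle law for the transport-relaxed Schrödinger bridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transport-relaxed Schrödinger bridge replaces the marginal constraints by quadratic transport penalties of strength $1/\varepsilon$. Its value is known as $\varepsilon\to0$, for a fixed finite data set in a fixed dimension. We describe it at a finite penalty, for arbitrary marginals with finite second moments, and with no dependence on the dimension. For a Gaussian reference, the problem is an optimal transport problem regularized by a single functional. We prove that this functional lies between two averages of the Shannon information of a Gaussian channel. The noise amplitude follows the semicircle law in the lower bound and the uniform law in the upper bound. The lower bound is an identity for Gaussian data, the upper bound is asymptotically attained by simplices, and the two differ by a factor of at most $\pi/2$. The bounds extend to references whose log-density has a bounded Hessian. As applications, we locate the penalty at which the discrete limit of the bridge ceases to be valid, and we obtain both halves of the majorizing measure theorem, in an information form, with a gap of $\pi/2$.

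## 1 Introduction

Given a reference law $\gamma$ on $\mathbb R^d\times\mathbb R^d$ with density $\rho$, the problem of Schrödinger (1932) is to minimize $H(\pi|\gamma)$ over the couplings $\pi\in\Pi(\mu,\nu)$. If $\mu$ and $\nu$ are empirical measures, every coupling has infinite entropy. Jiang et al. (2026) therefore proposed the relaxation

$$
\mathsf V^\varepsilon:=\inf_{\pi}\bigl\{\varepsilon^{-1}\operatorname{OT}(\mu,\pi_x)+\varepsilon^{-1}\operatorname{OT}(\nu,\pi_y)+H(\pi|\gamma)\bigr\},\tag{1.1}
$$

where $\operatorname{OT}$ is the transport cost for $\frac12\|\cdot-\cdot\|^2$. The free marginals $\pi_x,\pi_y$ act as smoothed versions of the data. For finitely supported $\mu$ and $\nu$, their Theorem 4.2 gives

$$
\mathsf V^\varepsilon+d\log(2\pi\varepsilon)=\min_{\kappa\in\Pi(\mu,\nu)}\Bigl\{-\int\log\rho\,\mathrm d\kappa-\operatorname{Ent}(\kappa)\Bigr\}+o(1)\quad\text{as }\varepsilon\to0,\tag{1.2}
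$$

where $\operatorname{Ent}$ is the Shannon entropy.

In this limit the bridge collapses onto the training pairs, and the smoothing disappears. In the applications that motivate (1.1), $\varepsilon$ stays positive while the dimension and the sample size are large. This raises two questions. What replaces $\operatorname{Ent}(\kappa)$ at a finite penalty? And how does smoothing by transport compare with adding Gaussian noise? We answer both by one two-sided inequality.

### 1.1 Main results

Let $Z\sim\kappa$ be a square-integrable vector in $\mathbb R^k$, let $G$ be an independent standard Gaussian vector, and let $h$ denote differential entropy. We call

$$
\mathcal A(\kappa):=\sup_{Y}\Bigl\{h(Y)-\frac12E\|Y-Z\|^2\Bigr\}-\frac k2\log(2\pi)
$$

the *relaxed entropy* of $\kappa$. The supremum is over all square-integrable $Y$ coupled with $Z$. We compare it with the mutual information $\mathcal M_\kappa(v):=I(Z;Z+\sqrt vG)$ through the averages

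$$
\underline{\mathcal M}(\kappa):=\frac1\pi\int_0^2\mathcal M_\kappa(u^2)\sqrt{4-u^2}\,\mathrm du,\qquad
\overline{\mathcal M}(\kappa):=\int_0^1\mathcal M_\kappa(u^2)\,\mathrm du .
$$

Our main result, Theorem 4.3, states that for every $k$ and every $\kappa$,

$$
\frac2\pi\,\overline{\mathcal M}(\kappa)\le\underline{\mathcal M}(\kappa)\le\mathcal A(\kappa)\le\overline{\mathcal M}(\kappa).\tag{1.3}
$$

The middle inequality is an identity for all Gaussian laws, and the last is asymptotically an identity for large simplices. In particular, the constants $2/\pi$ and $1$ are optimal. After rescaling, the middle inequality reads

$$
\sup_Y\Bigl\{h(Y)-\frac{E\|Y-Z\|^2}{2\varepsilon}\Bigr\}\ \ge\ \int_{-2}^2h(Z+u\sqrt\varepsilon\,G)\,\frac{\sqrt{4-u^2}}{2\pi}\,\mathrm du ,
$$

which is the semicircle law of the title.

Theorem 5.2 transfers (1.3) to the bridge. Suppose that $Q_-\preceq-\nabla^2\log\rho\preceq Q_+$ and that $C_\pm:=\varepsilon\operatorname{Id}+\varepsilon^2Q_\pm$ are positive definite. Let $\kappa_\pm$ be the image of $\kappa$ under $C_\pm^{-1/2}$, and let $e^{-c_\varepsilon}$ be the convolution of $\rho$ with $N(0,\varepsilon\operatorname{Id})$. Then

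$$
\inf_{\kappa\in\Pi(\mu,\nu)}\Bigl\{\int c_\varepsilon\,\mathrm d\kappa-\overline{\mathcal M}(\kappa_-)\Bigr\}
\le\mathsf V^\varepsilon+d\log(2\pi\varepsilon)\le
\inf_{\kappa\in\Pi(\mu,\nu)}\Bigl\{\int c_\varepsilon\,\mathrm d\kappa-\underline{\mathcal M}(\kappa_+)\Bigr\}.\tag{1.4}
$$

There is no remainder term, and the marginals may be discrete, absolutely continuous or singular.

We give two applications. Corollary 6.1 shows that the discrete formula (1.2), with $c_\varepsilon$ in place of $-\log\rho$, remains accurate for as long as the training pairs can be decoded from Gaussian noise, and no longer. For exponentially many Gaussian samples, the transition occurs exactly at the Shannon capacity. At the other extreme, $\varepsilon\to\infty$, Corollary 6.2 gives

$$
\frac2\pi\sup_{\kappa\in\mathscr P(S)}\int_0^\infty\mathcal M_\kappa(t^2)\,\mathrm dt\le E\max_{z\in S}\langle z,G\rangle\le\sup_{\kappa\in\mathscr P(S)}\int_0^\infty\mathcal M_\kappa(t^2)\,\mathrm dt\tag{1.5}
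$$

for every finite $S\subset\mathbb R^k$. Neither half uses chaining.

### 1.2 Related literature

Soft marginal constraints for Schrödinger bridges were studied by Garg et al. (2024) and Ma et al. (2025), and Chen et al. (2026) treat a martingale problem with Wasserstein relaxation. From Jiang et al. (2026) we take the semi-discrete duality and the replacement of a maximum by an $\ell^\lambda$ norm, which they introduced for their Sinkhorn-type algorithm. We prove both bounds at finite $\lambda$, where the semicircle law becomes a Marchenko–Pastur law. The regularized functional is a multiple of the Augustin information of order $\lambda$ (Csiszár, 1995; Nakiboğlu, 2019).

The problem defining $\mathcal A$ is one step of the scheme of Jordan et al. (1998). Maximizing $\mathcal A$ over the laws on a set gives the minimax regret of a Gaussian location model. For a convex set this is, up to scaling, the logarithm of the Wills functional (Vitale, 1996). Mourtada (2023) characterized this regret up to universal constants by covering numbers and local Gaussian widths. Inequality (1.3) holds for each individual law, as the marginal constraints in (1.4) require, and its constants are optimal.

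The limit $\varepsilon=\infty$, in which a Gaussian marginal is enforced exactly, belongs to the theory of majorizing measures (Talagrand, 1987). Liu (2025) characterized the maximal correlation with a Gaussian vector by a rate–distortion integral, up to universal constants. Zadik (2026) derived the majorizing measure lower bound from the integrated minimum mean-square error. The closest work is the preprint arXiv:2612.49174, which relates that integral to entropic optimal transport. It uses the monotonicity of an envelope of Hopf–Lax type, driven by a gradient inequality. Section 4 follows this strategy, and we claim no priority for the lower bound in (1.5). To our knowledge, the bounds at a finite penalty and the convex order behind the upper bound are new.

The interpolations in Sections 3 and 5 are of Slepian type (Kahane, 1986). See Hargé (2004) for a related convex order, and Eldan (2013) for the use of covariance bounds along Gaussian tilts.

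### 1.3 Outline

Section 2 collects standard facts. Section 3 proves the upper bound. Section 4 proves the lower bound and the optimality statements. Section 5 treats the bridge, and Section 6 contains the applications.

## 2 Preliminaries

### 2.1 Notations

We write $\mathscr P_2(\mathbb R^k)$ for the laws with finite second moment, $W_2$ for the Wasserstein distance, and $g_v$ for the density of $N(0,v\operatorname{Id})$, with $g=g_1$. Random vectors stand for their laws inside $h$, $H$ and $\mathcal A$. Unless a coupling is specified, $G\sim g$ is independent of all other variables.

We set $h(Y)=-\infty$ if $Y$ has no density. We always have

$$
h(Y)\le\frac k2\log\Bigl(\frac{2\pi e}{k}E\|Y\|^2\Bigr).\tag{2.1}
$$

The entropy $h$ is upper semicontinuous along weakly convergent sequences with bounded second moments. Indeed, up to a constant, it equals $E\|Y\|$ minus the relative entropy with respect to the density proportional to $e^{-\|y\|}$.

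For a probability density $e^{-W}$, the Cramér–Rao inequality gives $\operatorname{Cov}\succeq(E\nabla^2W)^{-1}$. If $\nabla^2W\succeq a\operatorname{Id}$ with $a>0$, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Cov}\preceq a^{-1}\operatorname{Id}$. We apply these only to densities with Gaussian tails for which $\nabla W$ and $\nabla^2W$ are continuous and of polynomial growth.

### 2.2 Gaussian smoothing

The function $\mathcal M_\kappa$ is nonincreasing, and it is at most $\operatorname{Ent}(\kappa)$ if $\kappa$ is discrete. By (2.1),

$$
0\le\mathcal M_\kappa(v)\le\frac k2\log\Bigl(1+\frac{E\|Z\|^2}{kv}\Bigr)\le\frac{E\|Z\|^2}{2v}.\tag{2.2}
$$

It is concave as a function of $1/v$ (Guo et al., 2005). Hence $v\mathcal M_\kappa(v)$ is nondecreasing.

Let $X\in L^2$, and let $e^{-V_v}$ be the density of $X+\sqrt vG$. Differentiating the convolution gives

$$
\nabla V_v(y)=\frac{E[G\mid X+\sqrt vG=y]}{\sqrt v},\qquad
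\nabla^2V_v(y)=\frac{\operatorname{Id}-\operatorname{Cov}(G\mid X+\sqrt vG=y)}{v}.\tag{2.3}
$$

Evaluated at $X+\sqrt vG$, both have moments of all orders, locally uniformly in $v>0$. The Fisher information is

$$
J(v):=E\|\nabla V_v(X+\sqrt vG)\|^2=E\,\Delta V_v(X+\sqrt vG).
$$

The variables $\|y-X\|^2$ and $g_v(y-X)$ are negatively correlated, so

$$
vE\bigl[\|G\|^2\mid X+\sqrt vG=y\bigr]\le E\|y-X\|^2 .
$$

Thus $\nabla V_v$ grows at most linearly and $\nabla^2V_v$ at most quadratically, locally uniformly in $v$.

**Lemma 2.1.** *Let $X,\xi\in L^2$, $v>0$ and $a\in\mathbb R$. Set $X_\tau=X+\tau\xi+\sqrt{v+\tau a}\,G$. Then*

$$
\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}h(X_\tau)=E\langle\nabla V_v(X_0),\xi\rangle+\frac a2J(v).
$$

*For small $\tau$, the difference quotients are bounded locally uniformly in $(v,a)$.*

*Proof.* We have $h(X_\tau)=EV_v(X_\tau)-H(X_\tau|X_0)$. By convexity, the last term is at most the mean relative entropy between the Gaussian conditional laws given $(X,\xi)$, which is $O(\tau^2)$. The linear growth of $\nabla V_v$ lets us differentiate the first term under the expectation. Its derivative at zero is $E\langle\nabla V_v(X_0),\xi+aG/(2\sqrt v)\rangle$, and (2.3) gives the formula. All bounds used are locally uniform in $(v,a)$. ∎

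### 2.3 Marchenko–Pastur law

For $\theta\in(0,1)$, put $\eta=1-\theta$ and $v_\pm=(1\pm\sqrt\theta)^2$. The Marchenko–Pastur law is the probability measure

$$
\omega_\theta(\mathrm dv)=\frac{\sqrt{(v_+-v)(v-v_-)}}{2\pi\theta v}\,\mathbf 1_{[v_-,v_+]}(v)\,\mathrm dv .
$$

Its support is a compact subset of $(0,4)$. We use two classical identities (Bai and Silverstein, 2010):

$$
\lim_{\delta\downarrow0}\int_{|w-v|>\delta}\frac{\omega_\theta(\mathrm dw)}{v-w}=\frac{v-\eta}{2\theta v}\quad\text{for }v\in[v_-,v_+],\qquad
\int\log v\,\omega_\theta(\mathrm dv)=-1-\frac\eta\theta\log\eta.\tag{2.4}
$$

The limit is uniform in $v$, because the density is Hölder continuous on $\mathbb R$.

## 3 Duality, convex order, and the upper bound

Call $U\in C^2(\mathbb R^k)$ *admissible* if $\nabla^2U$ lies between two positive multiples of the identity. It defines the probability densities

$$
q_z(y)=\exp\bigl(\langle z,y\rangle-U(y)-\Lambda(z)\bigr),\qquad z\in\mathbb R^k,
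$$

where $\Lambda(z)$ is the normalizing constant. For $\lambda\in[1,\infty]$ and $Z\sim\kappa\in\mathscr P_2(\mathbb R^k)$, set

$$
\mathcal A^U_\lambda(\kappa):=\sup_{Y\in L^2}\bigl\{h(Y)+E\log q_Z(Y)-\lambda^{-1}I(Z;Y)\bigr\}.\tag{3.1}
$$

The last term is omitted when $\lambda=\infty$. We drop the superscript when $U=\frac12\|\cdot\|^2$. In that case $q_z=g(\cdot-z)$, $\mathcal A_\infty=\mathcal A$, and

$$
\mathcal A_\lambda(\kappa)=\sup_Y\bigl\{E\langle Z,Y\rangle-H(Y|g)-\lambda^{-1}I(Z;Y)\bigr\}-\frac12E\|Z\|^2.\tag{3.2}
$$

The next lemma reduces matters to finite $\lambda$ and finitely many atoms. Its second part is a one-marginal form of the duality of Jiang et al. (2026).

**Lemma 3.1.** *(i) The functional $\mathcal A_\lambda^U$ is finite and $W_2$-continuous. If $\kappa$ is finitely supported, then $\mathcal A^U_\lambda(\kappa)\to\mathcal A^U_\infty(\kappa)$ as $\lambda\to\infty$.*

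*(ii) Let $\kappa=\sum_{i=1}^\ell a_i\delta_{z_i}$ with distinct atoms and positive weights, and let $\lambda<\infty$. Write $q=(q_{z_i})_{i\le \ell}$ and $N_\alpha(r)=\bigl(\sum_ia_ie^{\lambda\alpha_i}r_i^\lambda\bigr)^{1/\lambda}$. Then*

$$
\mathcal A_\lambda^U(\kappa)=\min_{\alpha\in\mathbb R^\ell}\Bigl\{\log\int N_\alpha(q(y))\,\mathrm dy-\langle a,\alpha\rangle\Bigr\}.\tag{3.3}
$$

*For a minimizer normalized by $\int N_\alpha(q)=1$, the supremum in (3.1) is attained by*

$$
P(Z=z_i,\,Y\in\mathrm dy)=a_ie^{\lambda\alpha_i}q_{z_i}(y)^\lambda N_\alpha(q(y))^{1-\lambda}\,\mathrm dy.\tag{3.4}
$$

*Proof.* (i) We have

$$
\mathcal A^U_\lambda(\kappa)+\int\Lambda\,\mathrm d\kappa=\sup_Y\bigl\{E\langle Z,Y\rangle+h(Y)-EU(Y)-\lambda^{-1}I(Z;Y)\bigr\}.
$$

The choice $Y=G$ bounds the supremum below by a constant. By (2.1), $h(Y)-EU(Y)\le C-\delta E\|Y\|^2$ for some $C,\delta>0$. For $\kappa$ in a $W_2$-bounded set, we may therefore restrict to $\|Y\|_{L^2}\le R$ for a fixed $R$.

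Given another law $\kappa'$, couple $Z'\sim\kappa'$ optimally with $Z$, conditionally independently of $Y$ given $Z$. Then $I(Z';Y)\le I(Z;Y)$, so the supremum is $R$-Lipschitz on that set. The function $\Lambda$ is continuous and of quadratic growth, so $\mathcal A^U_\lambda$ is continuous. The convergence in $\lambda$ follows from $0\le I(Z;Y)\le\operatorname{Ent}(\kappa)$.

(ii) The objective in (3.3) is unchanged when a constant is added to all $\alpha_i$. It is at least $\max_i(\alpha_i+\lambda^{-1}\log a_i)-\langle a,\alpha\rangle$, so it has a minimizer. Normalize the minimizer, and put $N=N_\alpha(q)$ and $p_i=a_ie^{\lambda\alpha_i}q_{z_i}^\lambda/N^\lambda$. The first order condition is $\int p_iN=a_i$, so (3.4) has first marginal $\kappa$. Moreover,

$$
\log q_{z_i}=\log N-\alpha_i+\lambda^{-1}\log(p_i/a_i).
$$

Take any $Y$ with finite entropy, and let $p'(Y)$ be the conditional law of $Z$ given $Y$. The expression in (3.1) equals

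$$
-\langle a,\alpha\rangle-H(Y|N)-\lambda^{-1}E\,H\bigl(p'(Y)\,|\,p(Y)\bigr).
$$

Both relative entropies are nonnegative, and both vanish for (3.4). ∎

The upper bound rests on the following comparison: the optimizer is more spread out than the data plus Gaussian noise.

**Proposition 3.2 (Convex order).** *Let $U=\frac12\|\cdot\|^2$ and $1\le\lambda<\infty$, and let $(Z,Y)$ have the law (3.4). Then*

$$
Ef(Z+G)\le Ef(Y)
$$

*for every convex $f\in C^2$ with bounded gradient and Hessian. Consequently $H(Y|g)\ge H(Z+G\,|\,g)$.*

*Proof.* Let $\hat z(y)=E[Z|Y=y]$ and $\hat Z=\hat z(Y)$. Then $\nabla\log N_\alpha(q(y))=\hat z(y)-y$. The logarithmic gradient of the density in (3.4) is therefore

$$
z_i-y+(\lambda-1)(z_i-\hat z(y)).
$$

Integrating by parts in $y$, for a vector field $F$ that is bounded together with its $y$-derivatives, we obtain

$$
E\langle F(Z,Y),Y-Z\rangle=E\operatorname{div}_yF(Z,Y)+(\lambda-1)E\langle F(Z,Y),Z-\hat Z\rangle.\tag{3.5}
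$$

Set $Y_t=(1-t)Z+tY+\sqrt{1-t^2}\,G$. For $0<t<1$, apply (3.5) conditionally on $G$, and integrate by parts in $G$:

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}Ef(Y_t)&=E\langle\nabla f(Y_t),Y-Z\rangle-\frac t{\sqrt{1-t^2}}E\langle\nabla f(Y_t),G\rangle\\
&=tE\Delta f(Y_t)+(\lambda-1)E\langle\nabla f(Y_t),Z-\hat Z\rangle-tE\Delta f(Y_t).
\end{aligned}
$$

The vector $\hat Y_t=Y_t-(1-t)(Z-\hat Z)$ is a function of $(Y,G)$, so $E\langle\nabla f(\hat Y_t),Z-\hat Z\rangle=0$. The derivative thus equals

$$
\frac{\lambda-1}{1-t}\,E\bigl\langle\nabla f(Y_t)-\nabla f(\hat Y_t),\,Y_t-\hat Y_t\bigr\rangle,
$$

which is nonnegative by convexity. This proves the first claim.

For the second, take $f(y)=\log\sum_ia_i\exp(\langle z_i,y\rangle-\frac12\|z_i\|^2)$. This function is convex with bounded gradient and Hessian, and $e^fg$ is the density of $Z+G$. Hence

$$
H(Y|g)=H(Y|e^fg)+Ef(Y)\ge Ef(Z+G)=H(Z+G\,|\,g).\qquad∎
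$$

**Proposition 3.3.** *For $\kappa\in\mathscr P_2(\mathbb R^k)$ and $\lambda\in(1,\infty]$,*

$$
\mathcal A_\lambda(\kappa)\le\int_{1/\lambda}^1\mathcal M_\kappa(u^2)\,\mathrm du .
$$

*Proof.* *Step 1.* Let $\kappa$ be finitely supported and $\eta=1/\lambda>0$. For $u>0$, define

$$
\Gamma(u)=\sup_Y\bigl\{E\langle Z,Y\rangle-uH(Y|g)-\eta I(Z;Y)\bigr\},\qquad F(u)=\Gamma(u)-\frac{E\|Z\|^2}{2u}.
$$

By (3.2), $F(u)=u\,\mathcal A_{u/\eta}(Z/u)$ for $u\ge\eta$. In particular $F(1)=\mathcal A_\lambda(\kappa)$. Taking order $1$ and $\alpha=0$ in (3.3) shows that $F(\eta)\le0$.

The function $\Gamma$ is finite and convex on $(0,\infty)$, hence Lipschitz on $[\eta,1]$. For $u$ in this interval, let $Y_u$ be the optimizer (3.4) for the law of $Z/u$ and the order $u/\eta$. Wherever $\Gamma$ is differentiable, $\Gamma'(u)=-H(Y_u|g)$. Proposition 3.2 then gives

$$
F'(u)=\frac{E\|Z\|^2}{2u^2}-H(Y_u|g)\le\frac{E\|Z\|^2}{2u^2}-H(Z/u+G\,|\,g)=\mathcal M_\kappa(u^2).
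$$

Integrating over $[\eta,1]$ proves the claim. The case $\lambda=\infty$ follows from Lemma 3.1(i).

*Step 2.* For general $\kappa$, take finitely supported $\kappa_j\to\kappa$ in $W_2$. Then $\mathcal A_\lambda(\kappa_j)\to\mathcal A_\lambda(\kappa)$. Upper semicontinuity of $h$ gives $\limsup_j\mathcal M_{\kappa_j}(v)\le\mathcal M_\kappa(v)$. The logarithmic bound in (2.2) is integrable in $u$, so Fatou's lemma completes the proof. ∎

## 4 Semicircle lower bound

Fix $\lambda\in(1,\infty)$, and write $\eta=1/\lambda$, $\theta=1-\eta$ and $\omega=\omega_\theta$. For $r\ge0$, let

$$
\Psi_r(X):=\int h(X+\sqrt{rv}\,G)\,\omega(\mathrm dv).
$$

By Lemma 2.1, for $r>0$ the gradient of $\Psi_r$ with respect to displacements of $X$ is

$$
b(x):=\int E\,\nabla V_{rv}(x+\sqrt{rv}\,G)\,\omega(\mathrm dv).\tag{4.1}
$$

The next lemma says that $\Psi$ is a subsolution of a viscous Hamilton–Jacobi equation. This is where the Marchenko–Pastur law is needed.

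**Lemma 4.1.** *For every $X\in L^2$ and $r>0$, we have $b(X)\in L^2$ and*

$$
\theta\,E\|b(X)\|^2\ge\int(v-\eta)J(rv)\,\omega(\mathrm dv).
$$

*Proof.* Let $B$ be a Brownian motion independent of $X$. Put

$$
S_s=\nabla V_s(X+B_s),\qquad D_s=\nabla^2V_s(X+B_s).
$$

*Step 1.* Let $0<s<t$ and $\tau=t-s$. Differentiating $e^{-V_t}=e^{-V_s}*g_\tau$ gives $S_t=E[S_s|X+B_t]$. Hence

$$
E\langle S_s,S_t\rangle=J(t).\tag{4.2}
$$

Given $X+B_t=y$, the vector $X+B_s$ has density proportional to $\exp(-V_s(x)-\|x-y\|^2/2\tau)$. By (2.3), applied with $X+B_s$ in place of $X$, its covariance is $\tau\operatorname{Id}-\tau^2D_t$. The mean Hessian of its potential is $E[D_s|X+B_t]+\tau^{-1}\operatorname{Id}$. By the Cramér–Rao inequality, the product of these two matrices has trace at least $k$. Expanding the product and taking expectations gives

$$
E\operatorname{tr}(D_sD_t)\le\frac{J(s)-J(t)}{t-s}.\tag{4.3}
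$$

*Step 2.* Let $\Phi=\int S_{rv}\,\omega(\mathrm dv)$. Then $\Phi\in L^2$ and $b(X)=E[\Phi|X]$. Conditionally on $X$, the Gaussian Poincaré inequality for this functional of $B$ gives

$$
E\|\Phi\|^2-E\|b(X)\|^2\le\iint r\min\{v,w\}\,E\operatorname{tr}(D_{rv}D_{rw})\,\omega(\mathrm dv)\,\omega(\mathrm dw).
$$

For Riemann sums in $v$, this is the finite-dimensional Poincaré inequality. It passes to the limit because $S_s$ and $D_s$ are continuous in $L^2$ on compact subsets of $(0,\infty)$. Thus $E\|b(X)\|^2\ge\iint K\,\mathrm d\omega\,\mathrm d\omega$, with the bounded symmetric kernel

$$
K(v,w)=E\langle S_{rv},S_{rw}\rangle-r\min\{v,w\}\,E\operatorname{tr}(D_{rv}D_{rw}).
$$

For $v<w$, (4.2) and (4.3) give

$$
K(v,w)\ge J(rw)-v\,\frac{J(rv)-J(rw)}{w-v}=\frac{vJ(rv)-wJ(rw)}{v-w}.
$$

*Step 3.* Integrating over $|v-w|>\delta$ and using symmetry,

$$
\iint_{|v-w|>\delta}K\,\mathrm d\omega\,\mathrm d\omega\ge2\int vJ(rv)\Bigl(\int_{|w-v|>\delta}\frac{\omega(\mathrm dw)}{v-w}\Bigr)\omega(\mathrm dv).
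$$

Let $\delta\downarrow0$. The left side tends to the full integral, since $\omega$ has no atoms. By (2.4), the right side tends to $\theta^{-1}\int(v-\eta)J(rv)\,\omega(\mathrm dv)$. ∎

**Proposition 4.2.** *For $\kappa\in\mathscr P_2(\mathbb R^k)$, $\lambda\in(1,\infty)$ and $\theta=1-1/\lambda$,*

$$
\mathcal A_\lambda(\kappa)\ge\theta\int\mathcal M_\kappa(v)\,\omega_\theta(\mathrm dv).
$$

*Proof.* For $t\in[0,1]$, let $R_t$ be the law of $(Z,Z+\sqrt{\eta t}\,G)$. Define

$$
\Theta(t):=\sup_P\bigl\{\theta\Psi_{1-t}(Y)-\eta H(P|R_t)\bigr\},
$$

where $P$ ranges over the laws of square-integrable pairs $(Z,Y)$ with $Z\sim\kappa$.

*Step 1.* We identify the endpoints. At $t=0$, only $P=R_0$ has finite relative entropy. Since $h(Z+\sqrt vG)=\mathcal M_\kappa(v)+\frac k2\log(2\pi ev)$, the second identity in (2.4) gives

$$
\Theta(0)=\theta\int\mathcal M_\kappa\,\mathrm d\omega+\frac{\theta k}2\log(2\pi)-\frac{\eta k}2\log\eta .
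$$

At $t=1$ we have $\Psi_0=h$. Whenever $h(Y)>-\infty$,

$$
H(P|R_1)=I(Z;Y)-h(Y)+\frac{E\|Y-Z\|^2}{2\eta}+\frac k2\log(2\pi\eta).
$$

Therefore

$$
\Theta(1)=\mathcal A_\lambda(\kappa)+\frac{\theta k}2\log(2\pi)-\frac{\eta k}2\log\eta .
$$

The terms involving the dimension agree, so it remains to prove $\Theta(1)\ge\Theta(0)$.

*Step 2.* We show that the supremum is attained and that $\Theta$ is upper semicontinuous. The choice $P=R_t$ gives $\Theta(t)>-\infty$. By the variational formula for relative entropy and by (2.1), uniformly in $t$,

$$
H(P|R_t)\ge\frac{E\|Y-Z\|^2}{4\eta}-\frac k2\log2,\qquad
\Psi_{1-t}(Y)\le\frac k2\log\Bigl(2\pi e\Bigl(\frac{E\|Y\|^2}k+4\Bigr)\Bigr).
$$

Thus second moments are bounded on each upper level set of the objective, viewed as a function of $(t,P)$. On sets with bounded second moments, the objective is upper semicontinuous for weak convergence. This follows from the joint lower semicontinuity of $H$, the upper semicontinuity of $h$, and Fatou's lemma. The upper level sets are therefore compact, and both claims follow.

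*Step 3.* Let $t<1$, let $P$ attain $\Theta(t)$, and put $r=1-t$. Let $b$ and $J$ be associated with $X=Y$. For small $\tau>0$, define

$$
Y'=Y+\theta\tau\,b(Y)+\sqrt{\eta\tau}\,G',
$$

where $G'$ is a new independent standard Gaussian vector. Let $P'$ be the law of $(Z,Y')$. The chain rule and data processing give

$$
H(P'|R_{t+\tau})\le H(P|R_t)+\frac{\theta^2\tau}{2\eta}E\|b(Y)\|^2 .
$$

In $\Psi_{r-\tau}(Y')$, the total noise variance is $rv+\tau(\eta-v)$. Lemma 2.1 and dominated convergence give

$$
\Psi_{r-\tau}(Y')=\Psi_r(Y)+\tau\theta E\|b(Y)\|^2-\frac\tau2\int(v-\eta)J(rv)\,\omega(\mathrm dv)+o(\tau).
$$

Combining the two estimates,

$$
\liminf_{\tau\downarrow0}\frac{\Theta(t+\tau)-\Theta(t)}\tau\ge\frac\theta2\Bigl(\theta E\|b(Y)\|^2-\int(v-\eta)J(rv)\,\omega(\mathrm dv)\Bigr).
$$

The right side is nonnegative by Lemma 4.1.

*Step 4.* Fix $\delta>0$. The set $\{t\in[0,1]:\Theta(t)\ge\Theta(0)-\delta t\}$ contains $0$ and is closed by Step 2. By Step 3, its largest element is $1$. Letting $\delta\downarrow0$ gives $\Theta(1)\ge\Theta(0)$. ∎

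We can now prove the main result.

**Theorem 4.3.** *For every $k\ge1$ and $\kappa\in\mathscr P_2(\mathbb R^k)$,*

$$
\frac2\pi\overline{\mathcal M}(\kappa)\le\underline{\mathcal M}(\kappa)\le\mathcal A(\kappa)\le\overline{\mathcal M}(\kappa).
$$

*The bounds are sharp in the following sense.*

*(i) If $\kappa^{\mathrm g}$ is the Gaussian law with the mean and covariance of $\kappa$, then $\mathcal A(\kappa)\le\mathcal A(\kappa^{\mathrm g})=\underline{\mathcal M}(\kappa^{\mathrm g})$. For $\kappa=N(0,r^2)$, the ratio $\mathcal A(\kappa)/\overline{\mathcal M}(\kappa)$ tends to $2/\pi$ as $r\to0$.*

*(ii) Let $r\in(0,1]$, and let $\kappa_n$ be uniform on the points $r\sqrt{2\log n}\,e_i$, where $e_1,\dots,e_n$ are orthonormal. Then both $\mathcal A(\kappa_n)$ and $\overline{\mathcal M}(\kappa_n)$ equal $(2r-r^2+o(1))\log n$.*

*Proof.* *Step 1.* The upper bound is Proposition 3.3. For the lower bound, use $\mathcal A\ge\mathcal A_\lambda$ and let $\lambda\to\infty$ in Proposition 4.2. Fatou's lemma and the substitution $v=u^2$ give

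$$
\mathcal A(\kappa)\ge\int_0^4\mathcal M_\kappa(v)\frac{\sqrt{v(4-v)}}{2\pi v}\,\mathrm dv=\underline{\mathcal M}(\kappa).
$$

*Step 2.* Let $\chi(u)=\bigl(\sqrt{4-u^2}-2\cdot\mathbf 1_{\{u<1\}}\bigr)/(\pi u^2)$. This function is negative on $(0,1)$ and positive on $(1,2)$, and $\int_0^2\chi=\frac2\pi-\frac12>0$. Since $u^2\mathcal M_\kappa(u^2)$ is nondecreasing,

$$
\underline{\mathcal M}(\kappa)-\frac2\pi\overline{\mathcal M}(\kappa)=\int_0^2u^2\mathcal M_\kappa(u^2)\chi(u)\,\mathrm du\ge\mathcal M_\kappa(1)\int_0^2\chi\ge0 .
$$

*Step 3.* We prove (i). Work in an eigenbasis of $\operatorname{Cov}(Z)$, and let $r_j$ and $y_j$ be the standard deviations of $Z_j$ and $Y_j$. Then

$$
h(Y)\le\sum_j\frac12\log(2\pi ey_j^2),\qquad E\|Y-Z\|^2\ge\sum_j(y_j-r_j)^2 .
$$

Hence $\mathcal A(\kappa)\le\sum_ja(r_j)$, where $a(r)=\max_{y>0}\{\frac12+\log y-\frac12(y-r)^2\}$. We have $a(0)=0$, and for $r>0$,

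$$
a'(r)=\frac{\sqrt{r^2+4}-r}2=\frac1\pi\int_0^2\frac r{r^2+u^2}\sqrt{4-u^2}\,\mathrm du .
$$

The last equality is the Stieltjes transform of the semicircle law on the imaginary axis. Since $\mathcal M_{\kappa^{\mathrm g}}(u^2)=\sum_j\frac12\log(1+r_j^2/u^2)$, it follows that $\sum_ja(r_j)=\underline{\mathcal M}(\kappa^{\mathrm g})$. Applying this bound to both $\kappa$ and $\kappa^{\mathrm g}$, and using Step 1, proves the first claim. For $N(0,r^2)$ we have $a(r)\sim r$ as $r\to0$, whereas

$$
\overline{\mathcal M}=\frac12\log(1+r^2)+r\arctan(1/r)\sim\frac{\pi r}2 .
$$

*Step 4.* We prove (ii). The entropy bound and (2.2) give $\mathcal M_{\kappa_n}(u^2)\le\min\{1,r^2/u^2\}\log n$. Thus $\overline{\mathcal M}(\kappa_n)\le(2r-r^2)\log n$. In (3.2), take $Y\sim g$ and let $Z$ be the atom whose index maximizes $\langle Y,e_i\rangle$. This gives

$$
\mathcal A(\kappa_n)\ge r\sqrt{2\log n}\,E\max_i\langle Y,e_i\rangle-r^2\log n=(2r-r^2-o(1))\log n.\qquad∎
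$$

## 5 The bridge at a finite penalty

A non-Gaussian reference leads to a non-Gaussian family $q_z$. We first compare such a family with the Gaussian one, with no loss in the dimension.

**Proposition 5.1.** *Let $U$ be admissible, $\lambda\in(1,\infty]$ and $\kappa\in\mathscr P_2(\mathbb R^k)$. If $\nabla^2U\succeq\operatorname{Id}$, then $\mathcal A^U_\lambda(\kappa)\le\mathcal A_\lambda(\kappa)$. If $\nabla^2U\preceq\operatorname{Id}$, the reverse inequality holds.*

*Proof.* By Lemma 3.1, we may take $\lambda$ finite and $\kappa$ finitely supported, and it suffices to compare the integrals in (3.3) for a fixed $\alpha$.

*Step 1.* For $t>0$, define

$$
r_i(t,y,y')=(q_{z_i}*g_t)(y)\,g_{1+1/t}(y'-z_i),\qquad F(t)=\iint N_\alpha(r(t,y,y'))\,\mathrm dy\,\mathrm dy'.
$$

The function $N_\alpha$ is Lipschitz and homogeneous of degree one. As $t\to0$, the first factors converge in $L^1$ to $q_{z_i}$, and the $L^1$ distances between the second factors vanish. As $t\to\infty$, the distances between the first factors vanish, and the second factors converge to $g(\cdot-z_i)$. Hence

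$$
F(0+)=\int N_\alpha(q),\qquad F(\infty)=\int N_\alpha\bigl((g(\cdot-z_i))_i\bigr).
$$

*Step 2.* Let $p_i=a_ie^{\lambda\alpha_i}r_i^\lambda/N_\alpha(r)^\lambda$. Direct differentiation gives

$$
\partial_tr_i=\frac12\Delta_yr_i-\frac1{2t^2}\Delta_{y'}r_i,\qquad
r_ir_j\,\partial_{ij}N_\alpha(r)=(\lambda-1)N_\alpha(r)\,(p_i\delta_{ij}-p_ip_j).
$$

The functions $r_i$ and their derivatives have Gaussian decay, and $\nabla N_\alpha$ is bounded, so we may integrate by parts. With $s_z=\nabla\log(q_z*g_t)(y)$, we obtain

$$
F'(t)=\frac{\lambda-1}4\iint N_\alpha(r)\sum_{i,j}p_ip_j\Bigl(\frac{\|z_i-z_j\|^2}{(1+t)^2}-\|s_{z_i}-s_{z_j}\|^2\Bigr)\mathrm dy\,\mathrm dy'.
$$

*Step 3.* The Jacobian of $z\mapsto s_z$ is $t^{-1}$ times the covariance of the density proportional to

$$
x\mapsto\exp\bigl(\langle z,x\rangle-U(x)-\|x-y\|^2/2t\bigr).
$$

If $\nabla^2U\succeq\operatorname{Id}$, the Brascamp–Lieb inequality places this Jacobian between $0$ and $(1+t)^{-1}\operatorname{Id}$. Then $\|s_{z_i}-s_{z_j}\|\le\|z_i-z_j\|/(1+t)$, so $F'\ge0$.

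If $\nabla^2U\preceq\operatorname{Id}$, the Cramér–Rao inequality bounds the Jacobian below by $(1+t)^{-1}\operatorname{Id}$. Then $\langle s_{z_i}-s_{z_j},z_i-z_j\rangle\ge\|z_i-z_j\|^2/(1+t)$, and the Cauchy–Schwarz inequality gives $F'\le0$. ∎

**Assumption 5.1.** The density $\rho$ is positive and $C^2$ on $\mathbb R^{2d}$. There are symmetric matrices $Q_\pm$ such that $Q_-\preceq-\nabla^2\log\rho\preceq Q_+$ and $\operatorname{Id}+\varepsilon Q_-\succ0$.

For a log-concave reference we may take $Q_-\succeq0$, and the last condition then holds for every $\varepsilon>0$. Recall that

$$
c_\varepsilon=-\log(\rho*g_\varepsilon),\qquad C_\pm=\varepsilon\operatorname{Id}+\varepsilon^2Q_\pm,\qquad\kappa_\pm=(C_\pm^{-1/2})_\#\kappa .
$$

**Theorem 5.2.** *Let Assumption 5.1 hold, and let $\mu,\nu\in\mathscr P_2(\mathbb R^d)$. Then*

$$
\inf_{\kappa\in\Pi(\mu,\nu)}\Bigl\{\int c_\varepsilon\,\mathrm d\kappa-\mathcal A(\kappa_-)\Bigr\}
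\le\mathsf V^\varepsilon+d\log(2\pi\varepsilon)\le
\inf_{\kappa\in\Pi(\mu,\nu)}\Bigl\{\int c_\varepsilon\,\mathrm d\kappa-\mathcal A(\kappa_+)\Bigr\},\tag{5.1}
$$

*and consequently (1.4) holds. If $\gamma$ is Gaussian and $Q_-=Q_+$ is its precision matrix, then (5.1) is an identity. If $\mu$ and $\nu$ are also Gaussian, the second inequality in (1.4) is an identity.*

*Proof.* *Step 1.* Only laws $\pi\in\mathscr P_2(\mathbb R^{2d})$ have finite cost in (1.1). For these,

$$
\operatorname{OT}(\mu,\pi_x)+\operatorname{OT}(\nu,\pi_y)=\min_{\kappa\in\Pi(\mu,\nu)}\operatorname{OT}(\kappa,\pi).
$$

Indeed, projecting a coupling of $\kappa$ and $\pi$ gives one inequality, and gluing the two optimal plans to $\pi$ gives the other.

Let $\tilde q_z(y)=g_\varepsilon(y-z)\rho(y)e^{c_\varepsilon(z)}$, which is a probability density in $y\in\mathbb R^{2d}$. For $Z\sim\kappa$ and $Y\sim\pi$,

$$
\frac{E\|Y-Z\|^2}{2\varepsilon}+H(\pi|\gamma)+d\log(2\pi\varepsilon)=\int c_\varepsilon\,\mathrm d\kappa-\bigl(h(Y)+E\log\tilde q_Z(Y)\bigr).\tag{5.2}
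$$

*Step 2.* The bracket in (5.2) is invariant under invertible linear changes of the variable $y$, because the two Jacobian terms cancel. Substitute $y=\varepsilon C_\pm^{-1/2}x$. Then $\tilde q_z$ becomes the density with parameter $C_\pm^{-1/2}z$ in the family generated by

$$
U_\pm(x)=\frac{\|y\|^2}{2\varepsilon}-\log\rho(y).
$$

Its Hessian is

$$
\nabla^2U_\pm(x)=C_\pm^{-1/2}\bigl(\varepsilon\operatorname{Id}-\varepsilon^2\nabla^2\log\rho(y)\bigr)C_\pm^{-1/2}.
$$

Both functions are admissible, with $\nabla^2U_-\succeq\operatorname{Id}$ and $\nabla^2U_+\preceq\operatorname{Id}$. The supremum of the bracket over $Y$ equals both $\mathcal A_\infty^{U_-}(\kappa_-)$ and $\mathcal A_\infty^{U_+}(\kappa_+)$. By Proposition 5.1, it lies between $\mathcal A(\kappa_+)$ and $\mathcal A(\kappa_-)$. This proves (5.1), and Theorem 4.3 gives (1.4).

*Step 3.* If $Q_-=Q_+$, the two sides of (5.1) coincide and $c_\varepsilon$ is quadratic. Suppose in addition that $\mu$ and $\nu$ are Gaussian. Replacing $\kappa$ by $\kappa^{\mathrm g}$ then preserves the marginals and $\int c_\varepsilon\,\mathrm d\kappa$. By Theorem 4.3(i), the infimum in (5.1) may be restricted to Gaussian couplings, on which $\mathcal A=\underline{\mathcal M}$. This gives the reverse of the second inequality in (1.4). ∎

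## 6 Applications

### 6.1 Range of the discrete limit

Let $\mu$ and $\nu$ have $n$ and $m$ atoms. Let $\kappa^\varepsilon$ solve the discrete Schrödinger problem

$$
\mathsf S^\varepsilon:=\min_{\kappa\in\Pi(\mu,\nu)}\Bigl\{\int c_\varepsilon\,\mathrm d\kappa-\operatorname{Ent}(\kappa)\Bigr\},
$$

and define the remainder

$$
\Delta^\varepsilon:=\mathsf V^\varepsilon+d\log(2\pi\varepsilon)-\mathsf S^\varepsilon .
$$

Write $\mathsf e(C)$ for the least probability of error in recovering $Z\sim\kappa^\varepsilon$ from $Z+C^{1/2}G$. Let $h_2$ be the binary entropy function.

**Corollary 6.1.** *Under Assumption 5.1, for every $u\in(0,1)$,*

$$
\frac{1-u}2\,\mathsf e(u^2C_-)^2\le\Delta^\varepsilon\le h_2(\mathsf e(C_+))+\mathsf e(C_+)\log(nm).\tag{6.1}
$$

*If the atoms within each marginal are at least $\delta$ apart, then also*

$$
0\le\Delta^\varepsilon\le nm\exp\Bigl(-\frac{\delta^2}{8\|C_+\|_{\mathrm{op}}}\Bigr).\tag{6.2}
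$$

*Proof.* The weights of $\kappa^\varepsilon$ have the form $\exp(p_i+q_j-c_\varepsilon(x_i,y_j))$. Therefore

$$
\int c_\varepsilon\,\mathrm d\kappa-\operatorname{Ent}(\kappa)=\mathsf S^\varepsilon+H(\kappa|\kappa^\varepsilon)\quad\text{for }\kappa\in\Pi(\mu,\nu).
$$

Let $\mathcal E_\kappa(C)$ be the conditional Shannon entropy of $Z\sim\kappa$ given $Z+C^{1/2}G$. Choosing $Y=Z+G$ in the definition of $\mathcal A$ shows that $\mathcal A(\kappa)\ge\mathcal M_\kappa(1)$. Hence (1.4) and (5.1) give

$$
\inf_{\kappa\in\Pi(\mu,\nu)}\Bigl\{H(\kappa|\kappa^\varepsilon)+\int_0^1\mathcal E_\kappa(s^2C_-)\,\mathrm ds\Bigr\}\le\Delta^\varepsilon\le\mathcal E_{\kappa^\varepsilon}(C_+).\tag{6.3}
$$

Fano's inequality gives the upper bound in (6.1).

For the lower bound, put $p=\mathsf e(u^2C_-)$, and let $t$ be the total variation distance between $\kappa$ and $\kappa^\varepsilon$. Conditional entropy increases with the noise and dominates the least probability of error. That probability changes by at most $t$ when $\kappa^\varepsilon$ is replaced by $\kappa$. By Pinsker's inequality, the expression in braces is therefore at least

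$$
2t^2+(1-u)(p-t)_+\ge\frac{1-u}2\,p^2 ,
$$

as one sees by separating the cases $t\ge p/2$ and $t<p/2$.

For (6.2), let $a_i$ and $z_i$ be the weights and atoms of $\kappa^\varepsilon$, and let $f_i$ be the density of $N(z_i,C_+)$. The inequality $\log(1+\sum_jx_j)\le\sum_j\sqrt{x_j}$ gives

$$
\mathcal E_{\kappa^\varepsilon}(C_+)\le\sum_{i\ne j}\sqrt{a_ia_j}\int\sqrt{f_if_j}=\sum_{i\ne j}\sqrt{a_ia_j}\,e^{-\|C_+^{-1/2}(z_i-z_j)\|^2/8}.
$$

Finally, $(\sum_i\sqrt{a_i})^2\le nm$. ∎

For fixed data, $c_\varepsilon\to-\log\rho$ at the atoms, so (6.2) recovers (1.2) under Assumption 5.1. For a Gaussian reference, the noise levels on the two sides of (6.1) can be made arbitrarily close. This identifies the transition exactly, as the following example shows.

**Example 6.1.** Let $\gamma$ be standard Gaussian. Let $\mu$ and $\nu$ be the empirical measures of $n=m=\lceil e^{Rd}\rceil$ independent standard Gaussian samples in $\mathbb R^d$. Fix $R,\varepsilon>0$, put $v=\varepsilon+\varepsilon^2$, and let $d\to\infty$. Here $\kappa^\varepsilon=\mu\otimes\nu$.

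If $R<\frac12\log(1+1/v)$, the random coding theorem for the Gaussian channel (Cover and Thomas, 2006, Chapter 9) says that the mean decoding error tends to zero. By (6.1), $\Delta^\varepsilon/d\to0$ in probability.

In the other direction, for every coupling $\kappa$,

$$
H(\kappa|\kappa^\varepsilon)+\mathcal E_\kappa(s^2v\operatorname{Id})=2\log n-\mathcal M_\kappa(s^2v)\ge0 .
$$

Thus (6.3), (2.2) and the law of large numbers give

$$
\frac{\Delta^\varepsilon}d\ge\int_0^1\Bigl(2R-\log\Bigl(1+\frac1{s^2v}\Bigr)\Bigr)_+\mathrm ds-o_P(1).
$$

The integral is positive when $R>\frac12\log(1+1/v)$. The discrete description therefore breaks down at

$$
\varepsilon+\varepsilon^2=\frac1{e^{2R}-1}.
$$

### 6.2 Gaussian processes

Let $\mathcal T(\kappa)$ be the supremum of $E\langle Z,Y\rangle$ over couplings of $Z\sim\kappa$ and $Y\sim g$.

**Corollary 6.2.** *For every $\kappa\in\mathscr P_2(\mathbb R^k)$,*

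$$
\frac2\pi\int_0^\infty\mathcal M_\kappa(t^2)\,\mathrm dt\le\mathcal T(\kappa)\le\int_0^\infty\mathcal M_\kappa(t^2)\,\mathrm dt,\tag{6.4}
$$

*and both constants are optimal. For every nonempty finite $S\subset\mathbb R^k$, inequality (1.5) holds, and*

$$
\sup_{\kappa\in\mathscr P(S)}\underline{\mathcal M}(\kappa)\le\log\int\max_{z\in S}g(y-z)\,\mathrm dy\le\sup_{\kappa\in\mathscr P(S)}\overline{\mathcal M}(\kappa).\tag{6.5}
$$

*Proof.* By (3.2), for $\sigma>0$,

$$
\sigma\mathcal A(Z/\sigma)=\sup_Y\bigl\{E\langle Z,Y\rangle-\sigma H(Y|g)\bigr\}-\frac{E\|Z\|^2}{2\sigma}.
$$

Restricting to $Y\sim g$ bounds this below by $\mathcal T(\kappa)-E\|Z\|^2/(2\sigma)$. The inequality $W_2^2(Y,g)\le2H(Y|g)$ of Talagrand (1996) gives

$$
E\langle Z,Y\rangle\le\mathcal T(\kappa)+\|Z\|_{L^2}\sqrt{2H(Y|g)},
$$

so that $\sigma\mathcal A(Z/\sigma)\le\mathcal T(\kappa)$. Hence $\sigma\mathcal A(Z/\sigma)\to\mathcal T(\kappa)$ as $\sigma\to\infty$. Since $\sigma\overline{\mathcal M}(Z/\sigma)=\int_0^\sigma\mathcal M_\kappa(t^2)\,\mathrm dt$, Theorem 4.3 gives (6.4).

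For $N(0,1)$, we have $\mathcal T=1$ and the integral equals $\pi/2$. For the uniform law on $n$ orthonormal vectors, $\mathcal T\sim\sqrt{2\log n}$, while the integral is at most $\int_0^\infty\min\{\log n,1/(2t^2)\}\,\mathrm dt=\sqrt{2\log n}$. This proves optimality.

Maximizing over $\kappa\in\mathscr P(S)$ lets us choose $Z\in S$ freely as a function of $Y$. Thus $\sup_\kappa\mathcal T(\kappa)=E\max_{z\in S}\langle z,G\rangle$, which gives (1.5). In the same way, the Gibbs variational principle gives

$$
\sup_{\kappa\in\mathscr P(S)}\mathcal A(\kappa)=\sup_Y\Bigl\{h(Y)+E\log\max_{z\in S}g(Y-z)\Bigr\}=\log\int\max_{z\in S}g(y-z)\,\mathrm dy ,
$$

and (6.5) follows from Theorem 4.3. ∎

**Remark 6.1.** The bounds can be stated using only pairwise distances. For $\kappa=\sum_ia_i\delta_{z_i}$, let

$$
\mathcal K(v)=-\sum_ia_i\log\sum_ja_je^{-\|z_i-z_j\|^2/2v}.
$$

Kolchinsky and Tracey (2017) proved that $\mathcal K(4v)\le\mathcal M_\kappa(v)\le\mathcal K(v)$. Theorem 4.3 therefore gives

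$$
\frac1\pi\int_0^1\mathcal K(u^2)\,\mathrm du\le\mathcal A(\kappa)\le\int_0^1\mathcal K(u^2)\,\mathrm du .
$$

The same substitution in (1.5) gives a metric form of the majorizing measure theorem whose two sides differ by a factor of $\pi$.

## References

- Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.
- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.
- H. Chen, R. Xu, and X. Zhang. Entropic martingale optimal transport with Wasserstein relaxed marginal constraints, 2026. arXiv:2611.08743.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.
- I. Csiszár. Generalized cutoff rates and Rényi's information measures. *IEEE Transactions on Information Theory*, 41:26–34, 1995.
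- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23:532–569, 2013.
- J. Garg, X. Zhang, and Q. Zhou. Soft-constrained Schrödinger bridge: a stochastic control approach. In *International Conference on Artificial Intelligence and Statistics*, pages 4429–4437, 2024.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.
- G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130:415–440, 2004.
- *Integrated minimum mean-square error and entropic optimal transport*. Preprint, arXiv:2612.49174.
- Y. Jiang, R. Xu, and L. Zhang. Schrödinger bridge with transport relaxation, 2026. arXiv:2602.08118.
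- R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29:1–17, 1998.
- J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel Journal of Mathematics*, 55:109–110, 1986.
- A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. *Entropy*, 19:361, 2017.
- J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
- J. Ma, Y. Tan, and R. Xu. Schrödinger bridge for generative AI: soft-constrained formulation and convergence analysis, 2025. arXiv:2510.11829.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity, 2023. arXiv:2303.07279.
- B. Nakiboğlu. The Augustin capacity and center. *Problems of Information Transmission*, 55:299–342, 2019.
- E. Schrödinger. Sur la théorie relativiste de l'électron et l'interprétation de la mécanique quantique. *Annales de l'Institut Henri Poincaré*, 2:269–310, 1932.
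- M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.
- R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.
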